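# How Much Noise Does the Model-free Kalman Predictor Fit? Jordan Blocks and Exact Overfitting Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free Kalman predictor regresses each output on its recent past, and in doing so fits part of the innovation noise. We determine how much. Consider a marginally stable system with $m$ outputs and $m$ Jordan blocks of order $\kappa$ at the eigenvalue 1. Counting parameters suggests that these modes absorb $m^2\kappa$ units of noise energy on a long trajectory. We prove that, as $\kappa$ grows, the true amount is asymptotic to
$$\tfrac2\pi\,\kappa\log\kappa\quad(m=1),\qquad\qquad m(m-1)\,\kappa^2\quad(m\ge2).$$
Neither law depends on the forgetting factor, the ridge parameter or the noise covariances. Consequently, a recently proposed Hanson–Wright bound for this quantity is false. The same laws give the growth of the Dickey–Fuller and Johansen likelihood-ratio statistics in the order of integration.

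## 1 Introduction

The Kalman filter of an unknown linear system can be learned online by regressing each output on the previous $p$ outputs. This achieves polylogarithmic regret even for marginally stable systems [1, 2]. Qian and Zheng [3] identify overfitting as a main weakness of the method. Their algorithm, `OPF`, counters it with a forgetting factor that rescales the lags.

Their analysis measures overfitting by the *regression factor*, the energy of the innovations explained by the regressors. Earlier analyses bound this factor by a log-determinant [4]. Qian and Zheng instead invoke the Hanson–Wright inequality and bound it, with universal constants, by the number of regressors. That inequality requires a quadratic form independent of the noise, whereas here the regressors are filtered copies of the noise. We ask whether the dependence matters: **how much of its own noise does a marginally stable system explain?**

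Two lines of work come closest. The first concerns self-normalized martingales. Adversarially chosen covariates can make them large [5, 6], and repeated explosive roots can make least squares inconsistent [7, 8]. Hidden dimension dependence caused by Jordan blocks is discussed in [9]. These results do not determine the regression factor of a non-explosive time-invariant system.

The second line concerns unit-root tests. For each fixed order of integration, the limiting statistic is a known Brownian functional [10, 11, 12]. Its growth has been studied for many series integrated once [13, 14]. To our knowledge, its growth in the order of integration has not been determined.

| Regressors | Regression factor |
|---|---|
| Independent of the noise | mean at most $m^2p$ |
| Adapted [4] | at most of log-determinant order |
| $p=\kappa=1$, $m\to\infty$ [13] | asymptotically at least $2m^2$ |
| **This paper:** $m=1$, $p=\kappa\to\infty$ | $\sim\frac2\pi\kappa\log\kappa$ |
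| **This paper:** $m\ge2$, $p=\kappa\to\infty$ | $\sim m(m-1)\kappa^2$ |

*Table 1. In the last three rows, the sample size tends to infinity first.*

We make two contributions.

- **One output.** The parameter count fails by a logarithmic factor, with exact constant $2/\pi$. To leading order, the fitted noise comes from cancelling zeros of the Laplace transform of the noise.
- **Several outputs.** The fitted noise is quadratic in $\kappa$, with exact constant $m(m-1)$. Two independent channels fit about $\frac4\pi\kappa\log\kappa$ when regressed separately, but $2\kappa^2$ when regressed jointly.

Section 2 formulates the problem. Section 3 states the laws and outlines their proofs, and Section 4 concludes. Complete proofs are in the appendix.

## 2 Preliminaries and Problem Formulation

### 2.1 Background on the Kalman Filter

Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k\in\mathbb R^m,$$
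with independent white Gaussian noises of covariances $Q\succ0$ and $R\succ0$.

**Assumption 1.** The pair $(A,C)$ is detectable. The eigenvalue 1 of $A$ has exactly $m$ Jordan blocks, each of order $\kappa$. All other eigenvalues lie in the open unit disc.

The tracking experiment of [3] is the case $m=3$, $\kappa=2$. We take the filter in steady state, with gain $L$:
$$\hat x_{k+1}=A\hat x_k+Le_k,\qquad y_k=C\hat x_k+e_k,\qquad \hat x_0=0.$$
The innovations $e_k$ are i.i.d. $\mathcal N(0,\bar R)$, and $\rho(A-LC)<1$.

### 2.2 Forgetting and the Regression Factor

Let $Z_{t,p}$ stack $y_{t-p},\dots,y_{t-1}$, and let $D_p=\operatorname{diag}(\gamma^{p-1},\dots,1)\otimes I_m$. With ridge parameter $\lambda>0$ and forgetting factor $\gamma\in(0,1]$, `OPF` is ridge regression with Gram matrix
$$\bar V_{k,p}=\lambda D_p^{-2}+\sum_{t=p}^kZ_{t,p}Z_{t,p}^{\mathsf T}.$$
We study its regression factor, measured in units of the noise:
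$$\mathcal S_{k,p}=\Big\|\bar R^{-1/2}\sum_{t=p}^ke_tZ_{t,p}^{\mathsf T}\,\bar V_{k,p}^{-1/2}\Big\|_F^2.$$
Without regularization and truncation bias, this is exactly the total whitened in-sample error of least squares. Using the spectral norm, as in [3], changes it by a factor of at most $m$.

### 2.3 The Limiting Statistic

Let $W$ be a standard Brownian motion in $\mathbb R^m$. Set $W^{(1)}=W$ and $W^{(j+1)}_t=\int_0^tW^{(j)}_u\,du$, and let $U$ stack $W^{(1)},\dots,W^{(\kappa)}$. Define
$$\Gamma=\int_0^1U_tU_t^{\mathsf T}dt,\qquad \Lambda_{m,\kappa}=\Big\|\Gamma^{-1/2}\int_0^1U_t\,dW_t^{\mathsf T}\Big\|_F^2 .$$
Almost surely $\Gamma\succ0$, because no nonzero combination of the coordinates of $W$ is differentiable. The variable $\Lambda_{1,1}$ is the squared Dickey–Fuller $t$-statistic, and $\Lambda_{m,1}$ is Johansen's trace statistic.

## 3 Exact Growth of the Regression Factor

### 3.1 Two Overfitting Laws

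**Theorem 1.**

(i) *Under Assumption 1, fix $p\ge\kappa$, $\lambda>0$ and $\gamma\in(0,1]$. As $k\to\infty$, $\mathcal S_{k,p}$ converges in distribution to $\Lambda_{m,\kappa}+\chi^2_{m^2(p-\kappa)}$, with independent summands.*

(ii) *For fixed $m\ge2$, $\ \Lambda_{m,\kappa}/\kappa^2\to m(m-1)$ in probability as $\kappa\to\infty$.*

(iii) *$\Lambda_{1,\kappa}/(\kappa\log\kappa)\to2/\pi$ in probability as $\kappa\to\infty$.*

Part (i) applies classical unit-root theory. Parts (ii) and (iii) are the new results. The following consequence is immediate.

**Corollary 1.** *Fix $m$. For each $\kappa$, take any system satisfying Assumption 1, any $\lambda$ and $\gamma$, and a window $p\ge\kappa$. Suppose $p=o(\kappa\log\kappa)$ if $m=1$, and $p=o(\kappa^2)$ if $m\ge2$. Then, for every constant $c$,*
$$\lim_{\kappa\to\infty}\liminf_{k\to\infty}\mathbb P(\mathcal S_{k,p}>cp)=1 .$$

**Remark 1.** The tail inequality in [3, Appendix C.5] implies $\mathbb P(\mathcal S_{k,p}\le c_mp)\ge1/2$, with $c_m$ depending only on $m$. It is therefore false for every $m$.

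The additional assumption in [3] that $A-LC$ is diagonalizable does not help. Take one Jordan block, observe its first coordinate with $R=1$, and put unit process noise in its last coordinate. The filter poles are the $\kappa$ distinct stable roots of $1+(2-z-z^{-1})^\kappa$. They remain distinct when $\epsilon I$ is added to $Q$ for small $\epsilon$, and we may take $m$ independent copies.

The regret theorem of [3] allows constants depending on $\kappa$. We refute a step in its proof, not its statement. $\square$

### 3.2 Proof Sketches

**Step 1: Pass to frequencies.** A fitted signal is the noise passed through a polynomial in $1/s$. At high frequencies, the noise acts almost isometrically on these filters (Appendix B). What remains is to determine how fast the filters can grow in the right half-plane.

**Step 2: Several outputs.** We compare the noise with $m$ impulses spaced $1/m$ apart. This bounds the growth by $\exp(m\kappa^2\operatorname{Re}(1/s))$. The residual filter must remain small on the noise itself, so it can attain this rate in only $m-1$ directions. A pathwise matrix inequality gives the matching lower bound (Appendix C).

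**Step 3: One output.** Reflecting a zero $s_j$ of the noise transform into the left half-plane explains exactly $2\operatorname{Re}s_j$ units of noise. Polynomials of degree $\kappa$ can do this up to frequency $2\kappa$, for a total of $\frac2\pi\kappa\log\kappa$. A maximum principle shows that no filter does asymptotically better (Appendix D).

Several ingredients are classical. Zero reflection comes from spectral factorization, and modulating functions from [15]. Lemma 4 uses the product formula for Volterra operators [16] and a constrained potential argument of the kind used in [17]. Lemma 6 uses the standard method for counting zeros of Gaussian analytic functions [18].

## 4 Conclusion

The noise fitted by a model-free Kalman predictor depends on the Jordan structure as well as the number of parameters. We found its exact growth and a sharp difference between one output and several. No fixed forgetting factor changes these laws.

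Our limits take $k\to\infty$ before $\kappa\to\infty$. They therefore constrain every finite-sample bound that is uniform in $k$, but they give no rate of convergence in $k$. Such rates, and the case of unequal Jordan blocks, are not treated here.

# Appendix

## A Proof of Theorem 1(i)

We use the following limit theorem ([11, Lemma 1]; see also [10]). Let $\varepsilon_t$ be i.i.d. $\mathcal N(0,I_m)$, with $j$-fold partial sums $u_t^{(j)}$ up to time $t-1$. Let $g_t$ be a stationary linear process in $\varepsilon_{t-1},\varepsilon_{t-2},\dots$, with geometrically decaying coefficients and covariance $\Sigma\succ0$. Let $\phi_t$ stack $k^{-1}u^{(1)}_t,\dots,k^{-\kappa}u^{(\kappa)}_t,k^{-1/2}g_t$. Then, jointly,
$$\sum_{t\le k}\phi_t\phi_t^{\mathsf T}\Rightarrow\begin{bmatrix}\Gamma&0\\0&\Sigma\end{bmatrix},\qquad \sum_{t\le k}\phi_t\varepsilon_t^{\mathsf T}\Rightarrow\begin{bmatrix}\int_0^1U\,dW^{\mathsf T}\\ \Sigma^{1/2}\mathcal G\end{bmatrix},$$
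where $\mathcal G$ has i.i.d. standard Gaussian entries independent of $W$.

Take $\varepsilon_t=\bar R^{-1/2}e_t$. Let $z$ be the lag operator and $\Pi$ the spectral projection of $A$ at 1. The transfer function from $e$ to $y$ is
$$\sum_{j=1}^\kappa C(A-I)^{j-1}\Pi L\Big(\frac z{1-z}\Big)^j$$
plus a function analytic on the closed unit disc.

Write $(A-I)^{\kappa-1}\Pi=\Xi_r\Xi_l^{\mathsf T}$, where the columns of $\Xi_r$ and $\Xi_l$ are bases of right and left eigenvectors at 1. Detectability makes $C\Xi_r$ invertible. The matrix $\Xi_l^{\mathsf T}L$ is invertible because 1 is not an eigenvalue of $A-LC$. Hence the top coefficient $B=C\Xi_r\Xi_l^{\mathsf T}L$ is invertible.

A fixed invertible map takes $Z_{t,p}$ to the variables
$$(1-z)^{\kappa-j}y_{t-1}\quad(1\le j\le\kappa),\qquad (1-z)^\kappa y_{t-i}\quad(1\le i\le p-\kappa).$$
Those in the first group equal $B\bar R^{1/2}u_t^{(j)}$ plus predictable remainders with second moments $O(1+t^{2j-3})$. The second group is a process $g_t$ as above, up to a geometric transient. Its covariance is nonsingular because $e_t$ enters $y_t$ with coefficient $I$.

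After scaling, the expected total energy of the remainders tends to zero. So does the fixed matrix $\lambda D_p^{-2}$. The continuous mapping theorem gives (i). $\square$

## B Frequency-domain Tools

**Notation.** Symbols other than $m,\kappa,W,U,\Gamma$ and $\Lambda=\Lambda_{m,\kappa}$ are now reassigned. Fix $m$ and $\eta\in(0,1/4)$, let $\kappa$ be large, and put $\ell=\log\kappa$. The constant $c$ depends only on $m$ and $\eta$, and may change between occurrences. "W.h.p." means with probability tending to one.

We write $s=\sigma+i\omega$ and $x^\pm=\max(\pm x,0)$. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the $L^2[0,1]$ norm. In integrals over $\omega$, functions are evaluated at $i\omega$. Improper integrals are limits over $|\omega|\le2^j$.

### B.1 Fitted Signals

For a real $m\times m$ kernel $P\in C^2[0,1]$, put
$$X_t=\int_0^tP(t-u)\,dW_u=P(0)W_t+Y_t,\qquad Y_t=\int_0^tP'(t-u)W_u\,du,$$
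$$J(X)=\operatorname{tr}\Big(P(0)\int_0^1W\,dW^{\mathsf T}\Big)+Y_1^{\mathsf T}W_1-\int_0^1\dot Y_t^{\mathsf T}W_t\,dt .$$
For deterministic $P$, $J(X)$ is the Itô integral $\int X^{\mathsf T}dW$. These formulas also allow random $P$, and they give $|J(X)|+\|X\|\le O_{\mathbb P}(1)\|P\|_{C^2}$.

Define $\xi(s)=\int_0^1e^{-st}dW_t$ and $\hat X(s)=\int_0^1e^{-st}X_t\,dt$. Then
$$J(X)=\frac1{2\pi}\int\xi^*\hat X\,d\omega-\frac12\operatorname{tr}P(0).\tag{1}$$
To verify (1), substitute $\xi=e^{-s}W_1+s\hat W$. The contribution of $Y$ follows from Parseval's identity and Fourier inversion at the jump $t=1$. Inversion also gives
$$\frac1{2\pi}\int\bar\xi_a\hat W_a\,d\omega=\tfrac12W_a(1)^2=\int W_a\,dW_a+\tfrac12.$$
For $a\ne b$, independence shows that the truncated integral of $\bar\xi_a\hat W_b/(2\pi)$ differs from $\int W_b\,dW_a$ by an error of variance $O(2^{-j})$. It therefore converges almost surely.

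Call $X$ a *fitted signal* if $P(t)=\sum_{j=1}^\kappa F_jt^{j-1}/(j-1)!$, that is, $X=\sum F_jW^{(j)}$. Maximizing over fitted signals,
$$\Lambda=\max\big(2J(X)-\|X\|^2\big)=\max_{\|X\|=1}J(X)^2.\tag{2}$$
Integration by parts gives
$$\hat X(s)=F(s)\xi(s)-e^{-s}T(s),\qquad F(s)=\sum_{j=1}^\kappa F_js^{-j}.\tag{3}$$
Here $T$ is a real vector polynomial in $1/s$, of degree at most $\kappa$ and without constant term. Note that $|\hat X(s)|\le e^{\sigma^-}\|X\|$.

Let $H$ be any polynomial in $1/s$ of degree at most $2\kappa$ without constant term. Markov's polynomial inequality gives, for $|\omega|\ge\Omega>0$,
$$|H(i\omega)|\le\frac{4\kappa^2\Omega}{|\omega|}\sup_{|v|\ge\Omega}|H(iv)|.\tag{4}$$
If $\Omega\le\kappa^{3/2}$ and $H\neq0$, the supremum is thus attained only at points $|v|\le\kappa^4$.

### B.2 Basic Properties of the Noise

**Lemma 1.** *Let $\xi_1$ be the first coordinate of $\xi$, and put $\xi_0=|\xi_1|e^{-\sigma^-}$.*

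(a) *$\mathbb E\big|\log\xi_0(s)+\frac12\log(1+|\sigma|)\big|\le c$ for every $s$.*

(b) *W.h.p., $|\xi(i\omega)|\le\kappa^c$ for $|\omega|\le\kappa^4$, and $-\log\xi_0$ has mean at most $c\ell$ on every disc of radius at least 1 inside $\{|s|\le\kappa^5\}$.*

(c) *$\mathbb E|\xi_1(s)|^{-1}\le\kappa^c|\omega|^{-1/2}$ for $\sigma\ge0$ and $|s|\le\kappa^2$.*

*Proof.* We have $\mathbb E\xi_0^2\asymp(1+|\sigma|)^{-1}$. The real or the imaginary part of the Gaussian $\xi_1$ carries at least half its variance. This gives (a) and $\mathbb E\xi_0^{-1/2}\le c(1+|\sigma|)^{1/4}$.

Hence the area integral of $\xi_0^{-1/2}$ over $\{|s|\le\kappa^5\}$ is at most $\kappa^c$ w.h.p. Jensen's inequality then bounds the disc means. The first claim of (b) follows from $\xi=e^{-s}W_1+s\hat W$.

For (c), the covariance matrix of $(\operatorname{Re}\xi_1,\operatorname{Im}\xi_1)$ has determinant
$$\delta=\tfrac12\iint_{[0,1]^2}e^{-2\sigma(t+u)}\sin^2(\omega(t-u))\,dt\,du\ge\kappa^{-c}\omega^2.$$
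Diagonalizing it gives $|\xi_1|^2\ge2\sqrt\delta\,|g_1g_2|$, with independent standard Gaussians $g_1,g_2$. Since $\mathbb E|g_1|^{-1/2}<\infty$, (c) follows. $\square$

### B.3 High Frequencies

**Lemma 2.** *Suppose $4\kappa\le4\Omega\le K\le\kappa^{3/2}$ and $\kappa\Omega\ell/K^2\to0$. For a fitted signal, put $H=[F,T]$ and*
$$N^2=\frac1{2\pi}\int_{|\omega|>K}|H|^2d\omega,\qquad J_K=\frac1{2\pi}\int_{|\omega|>K}\operatorname{tr}F\,d\omega-\frac12\operatorname{tr}F_1 .$$
*Uniformly over fitted signals:*

(a) *$|J(X)-J_K|\le O_{\mathbb P}(1)\big(\sqrt K\|X\|+\sqrt\kappa\,N\big)$.*

(b) *W.h.p., $N^2\le(1+\eta)\|X\|^2+\kappa^ce^{-\kappa\Omega/(cK)}\sup_{|\omega|\ge\Omega}|H(i\omega)|^2$.*

*Proof.* (a) In (1), the frequencies $|\omega|\le K$ contribute $O_{\mathbb P}(\sqrt K)\|X\|$, by Cauchy–Schwarz. The remaining error is
$$\frac1{2\pi}\int_{|\omega|>K}\Big(\operatorname{tr}[F(\xi\xi^*-I)]-e^{-i\omega}\xi^*T\Big)d\omega .$$
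For a deterministic pair $(F,T)$, this is a double Wiener integral with a convolution kernel, plus a single Wiener integral. Its second moment is at most $cN^2$. Expand it in an $N$-orthonormal basis of the space of all pairs, which has dimension $(m^2+m)\kappa$. Its norm as a linear functional is then $O_{\mathbb P}(\sqrt\kappa)$.

(b) *Local averages.* Let $w$ stack $\xi(i\omega)$ and $-e^{-i\omega}$, and put $\zeta=ww^*-I$. Then $|\hat X|^2=|H|^2+\operatorname{tr}(H^*H\zeta)$.

For a fixed interval $\mathcal I$, each entry of $\int_{\mathcal I}\zeta$ is centered. It is either Gaussian with variance $O(|\mathcal I|)$, or a Gaussian quadratic form with operator norm $O(1)$ and squared Hilbert–Schmidt norm $O(|\mathcal I|)$. These forms are deterministic, so the Hanson–Wright inequality applies. For fixed $\epsilon>0$, a union bound gives, w.h.p.,
$$\Big|\int_{\mathcal I}\zeta\,d\omega\Big|\le\epsilon|\mathcal I|+c_\epsilon\ell\quad\text{for all intervals }\mathcal I\subset[-\kappa^9,\kappa^9].\tag{5}$$
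Integer endpoints suffice in the union bound, because $\zeta+I\succeq0$.

*A cutoff.* Use the variable $x=\Omega/\omega\in[-1,1]$, and set $a=\Omega/K$. Evaluate the Chebyshev polynomial of degree $\lfloor\kappa/4\rfloor$ at $1+a^2/8-x^2/2$, square it, and normalize its integral over $[-2,2]$ to one. Convolve the result with the indicator of $[-3a/2,3a/2]$.

This gives a polynomial $\chi$ of degree at most $\kappa$, with $0\le\chi\le1$ on $[-1,1]$. With $\delta=\kappa^ce^{-\kappa a/c}=o(1)$, we have $\chi\ge1-\delta$ for $|x|\le a$, and $\chi\le\delta$ for $2a\le|x|\le1$.

*Variation.* Put $h=\chi^2H^*H$, $\ I_0=\int_{|\omega|\ge\Omega}\operatorname{tr}h\,d\omega$ and $M=\sup_{|\omega|\ge\Omega}|H|$. The entries of $h$ have degree at most $4\kappa$ in $x$. Bernstein's inequality in $L^1$ bounds their total variation:
$$\operatorname{Var}h\le c\kappa\int_{-1}^1\frac{\operatorname{tr}h}{\sqrt{1-x^2}}\,dx\le\frac{c\kappa\Omega}{K^2}I_0+c\kappa\delta M^2.$$
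By (4), the part of $I_0$ beyond $|\omega|=\kappa^9$ is at most $\sup\operatorname{tr}h\le c\operatorname{Var}h$.

Apply (5) to the level sets of the positive and negative parts of the real and imaginary entries of $h$. Integrated over the level, their lengths total at most $cI_0$, and their numbers of components total at most $c\operatorname{Var}h$. Therefore
$$2\pi\|X\|^2\ge\int_{\Omega\le|\omega|\le\kappa^9}\chi^2|\hat X|^2d\omega\ge(1-c\epsilon)I_0-c_\epsilon\ell\operatorname{Var}h .$$
Choose $\epsilon$ small, and use $\kappa\Omega\ell/K^2\to0$ and $I_0\ge2\pi(1-\delta)^2N^2$. $\square$

## C Proof of Theorem 1(ii)

### C.1 Growth of Fitted Filters

In C.1 and C.2, put $\Omega=\kappa^{5/4}$, $K=4\Omega$ and $E=\sqrt\kappa\,\ell$.

**Lemma 3.** *W.h.p., every fitted signal with $\|X\|\le1$ satisfies*
$$\log|F(s)|\le m\kappa^2\operatorname{Re}(1/s)+cE\qquad(\sigma\ge0,\ \ \Omega\le|s|\le\kappa^4).$$

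*Proof.* It suffices to treat one nonzero row, so let $P$ and $F$ be row vectors. Put $r=\lceil\sqrt\kappa\rceil$.

*Step 1: Convolution with the noise has few small singular values.* Let $\mathcal P$ be the space of row-vector polynomials of degree at most $3\kappa$ on $[0,1/m]$, extended by zero. Its dimension is $n=m(3\kappa+1)$. Define $(\mathcal Tf)_t=\int_0^tf(t-u)\,dW_u$ for $t\in[0,1]$.

Let $\Pi$ project $L^2[0,1]$ onto the piecewise polynomials of degree at most $3\kappa$ on $m$ equal intervals. In orthonormal bases, $\Pi\mathcal T$ is an $n\times n$ matrix.

Suppose the $j$th noise coordinate were a unit impulse at $(j-1)/m$. Then $\Pi\mathcal T$ would be an isometry. Spread each impulse uniformly over the following interval of length $\kappa^{-3}$, and call the resulting function $g$. On $\mathcal P$ we have $\|f\|_\infty\le c\kappa\|f\|$ and $\|f'\|\le c\kappa^2\|f\|$, so spreading changes the operator by $o(1)$. Thus the matrix obtained by replacing $dW$ with $g\,dt$ has determinant at least $2^{-n}$ in modulus.

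Decompose the actual noise into its standard Gaussian coordinate $Z$ along $g/\|g\|$ and an independent remainder. Since $\|g\|\le\kappa^c$,
$$|\det\Pi\mathcal T|\ge\kappa^{-cn}\prod_{j=1}^n|Z-z_j|,$$
with $z_1,\dots,z_n$ independent of $Z$. Since $\sup_z\mathbb E\log^-|Z-z|<\infty$, we get $|\det\Pi\mathcal T|\ge\kappa^{-cn}$ w.h.p.

Also $\mathbb E|\Pi\mathcal T|^2\le n$, so w.h.p. all singular values are at most $\kappa$. The $r$th smallest is therefore at least $\kappa^{-cn/r}\ge e^{-cE}$. Consequently,
$$\text{every $r$-dimensional subspace of $\mathcal P$ contains some $f\ne0$ with }\|f\|\le e^{cE}\|\mathcal Tf\|.\tag{6}$$

*Step 2: Modulating functions.* Let $\varphi_0$ be the Legendre polynomial of degree $\nu=\kappa+r$ on $[0,1/m]$, normalized by $\varphi_0(0)=1$ and extended by zero. Let $\varphi_j$ be its $j$-fold integral from 0. For $j<r$, the function $\varphi_j$ is supported on $[0,1/m]$, is bounded by 1, and is orthogonal to polynomials of degree below $\kappa$.

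For $\varphi=\sum_{j<r}q_j\varphi_j$, the causal convolution $f=\varphi*P$ therefore lies in $\mathcal P$. With $q(u)=\sum q_ju^j$,
$$\mathcal Tf=\varphi*X,\qquad \hat f(s)=q(1/s)\,\hat\varphi_0(s)F(s).$$
These functions $f$ form an $r$-dimensional space. By (6), some $q$ with $\sum|q_j|=1$ satisfies
$$|q(1/s)\,\hat\varphi_0(s)F(s)|\le e^{cE}\qquad(\sigma\ge-1).\tag{7}$$

*Step 3: Division.* Integration by parts gives
$$s\hat\varphi_0(s)=b(s)-(-1)^\nu e^{-s/m}b(-s),\qquad b(s)=y_\nu(-2m/s),$$
where $y_\nu(u)=\sum_{j\le\nu}\frac{(\nu+j)!}{j!(\nu-j)!}(u/2)^j$ is the Bessel polynomial. All zeros of $y_\nu$ have modulus at least $1/(\nu+1)$ [19]. Hence $b(s)=\prod_j(1-b_j/s)$, with $|b_j|\le c\kappa$ and $\sum b_j=m\nu(\nu+1)$.

For $|s|\ge\Omega-1$, expanding the logarithm and pairing conjugate zeros gives
$$\log|b(s)|=-m\kappa^2\operatorname{Re}(1/s)+O(\sqrt\kappa),\qquad \Big|\frac{b(-s)}{b(s)}\Big|^2=\prod_j\Big(1+\frac{4\sigma\operatorname{Re}b_j}{|s-b_j|^2}\Big)=e^{o(1)\sigma}.$$
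Thus $|s\hat\varphi_0(s)|\ge|b(s)|\min(1,|\sigma|)/c$.

The polynomial $s^{r-1}q(1/s)$ has Mahler measure at least $2^{-r}$. On a unit disc centered in $\{\Omega\le|s|\le\kappa^4\}$, the mean of $\log|s-z|$ is at least $\log^+|z|-c\ell$ for every $z$. So the mean of $\log|q(1/s)|$ is at least $-cr\ell$. Average the logarithm of (7) over this disc and use subharmonicity of $\log|F|$. $\square$

### C.2 The Upper Bound

Take the first maximizer in (2), so that $J(X)=\|X\|^2=\Lambda$. Put $G=I-F$ and $E'=E+\log(1+\Lambda)$.

Lemma 3, Lemma 1(b), (3) and (4) give $\sup_{|\omega|\ge\Omega}(|F|+|T|)\le e^{cE}\sqrt\Lambda$ w.h.p. Lemma 2 then gives
$$N^2\le(1+2\eta)\Lambda,\qquad 2J_K-N^2\ge(1-2\eta)\Lambda-O_{\mathbb P}(1)\sqrt{K\Lambda}.\tag{8}$$

On the right semicircle $|s|=K$, the Bernstein–Walsh inequality in the variable $i\Omega/s$ gives
$$\log|T(s)|\le cE'+c\kappa\Omega\sigma/K^2\le cE'+\sigma .$$
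Since $G\xi=\xi-\hat X-e^{-s}T$, the smallest singular value of $G$ there is at most $1+e^{cE'}/|\xi|$. Lemma 3 bounds the other $m-1$ singular values. Hence $u=\log|\det G|$ satisfies, on this semicircle,
$$u\le m(m-1)\kappa^2\operatorname{Re}(1/s)+cE'+\log^-|\xi|.$$

The function $u$ is subharmonic away from 0, and $u=-\operatorname{tr}F_1\operatorname{Re}(1/s)+O(|s|^{-2})$ at infinity. Apply Green's formula on $\{\sigma>0,\ |s|>K\}$ with the positive harmonic function $\operatorname{Re}(s-K^2/s)$. This yields Carleman's inequality:
$$-\operatorname{tr}F_1\le\frac1\pi\int_{|\omega|>K}\Big(1-\frac{K^2}{\omega^2}\Big)u\,d\omega+\frac{2K}\pi\int_{-\pi/2}^{\pi/2}u(Ke^{i\theta})\cos\theta\,d\theta .$$
By Lemma 1(a), the last term is at most $m(m-1)\kappa^2+O_{\mathbb P}(1)KE'$.

On the imaginary axis, $2u\le|G|^2-m$, and the right side is at least $-m$. Thus
$$2\big(1-K^2/\omega^2\big)u\le|F|^2-2\operatorname{Re}\operatorname{tr}F+mK^2/\omega^2.$$
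Substituting gives $2J_K-N^2\le m(m-1)\kappa^2+O_{\mathbb P}(1)KE'$. Combine this with (8). Since $KE=o(\kappa^2)$ and $\eta$ is arbitrary,
$$\Lambda\le\big(m(m-1)+o_{\mathbb P}(1)\big)\kappa^2.\tag{9}$$

### C.3 The Lower Bound

Put $d=m\kappa$, and let $h=U_1^{\mathsf T}\Gamma^{-1}U_1$ be the leverage of the final observation.

**Lemma 4.** *Almost surely, $\Lambda+h\ge d^2-c\,d^{4/3}\log d$.*

*Proof.* Put $\Phi=\Lambda+h$. We may assume $\Phi\le d^2$.

Write $dU=\mathcal NU\,dt+\mathcal E\,dW$, where $\mathcal N$ is the block down-shift and $\mathcal E$ embeds the first block. Let $\Gamma=\Theta\Theta^{\mathsf T}$ with $\Theta$ lower triangular, and define
$$D=\Theta^{-1}\mathcal N\Theta,\quad z=\Theta^{-1}U_1,\quad \mathsf a=\Theta^{-1}\!\int_0^1U\,dW^{\mathsf T},\quad \mathsf b=\mathsf a+\Theta^{-1}\mathcal E .$$
The matrix $D$ is strictly lower triangular. Itô's formula for $UU^{\mathsf T}$ gives
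$$D+D^{\mathsf T}=zz^{\mathsf T}+\mathsf a\mathsf a^{\mathsf T}-\mathsf b\mathsf b^{\mathsf T}=v\mathsf Jv^{\mathsf T},$$
where $v=[z,\mathsf a,\mathsf b]$ and $\mathsf J=\operatorname{diag}(I_{m+1},-I_m)$. Each row $v_j^{\mathsf T}$ of $v$ satisfies $v_j^{\mathsf T}\mathsf Jv_j=0$. Taking traces gives $|\mathsf b|^2=\Phi$, so $|v|^2=2\Phi$.

Let $i\omega_1,\dots,i\omega_d$ be the eigenvalues of $S=(D-D^{\mathsf T})/2$. Set $\alpha_j=\omega_j/(2d)$ and
$$q(x)=\prod_j(1-\alpha_jx)=\det(I-uS),\qquad u=\frac{x}{2di}.$$

*Step 1: An upper bound for $q$.* For real $u$, expanding the product gives
$$\mathsf M:=(I+u\mathsf Jv_dv_d^{\mathsf T})\cdots(I+u\mathsf Jv_1v_1^{\mathsf T})=I+u\mathsf Jv^{\mathsf T}(I-uD)^{-1}v.$$
Since $S=D-\frac12v\mathsf Jv^{\mathsf T}$ and $\det(I-uD)=1$, we have $\det(I-uS)=\det\frac{I+\mathsf M}2$. The modulus of this determinant is at most the largest operator norm of an exterior power of $\mathsf M$.

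Each factor of $\mathsf M$ is a shear. Its singular values are $\exp(\pm\operatorname{arsinh}(|u||v_j|^2/2))$ and ones. Hence, for $\tau>0$,
$$\log|q(i\sinh\tau)|\le\frac{\Phi\sinh\tau}{2d}.\tag{10}$$

*Step 2: A lower bound on $[-1,1]$.* The matrix $D-S$ has rank at most $2m+1$ and norm at most $\Phi$. Factoring $I-uS$ out of $\det(I-uD)=1$ gives
$$\log|q(x)|\ge-(2m+1)\log\Big(1+\Phi\max_j|1-\alpha_jx|^{-1}\Big).$$
Set $\tau=d^{-1/3}$, and let $\mu$ be harmonic measure on $[-1,1]$ seen from $i\sinh\tau$. It is at most $c/\tau$ times the arcsine law. So $\int|1-\alpha x|^{-1/4}d\mu\le c/\tau$ for every real $\alpha$, and Jensen's inequality gives
$$\int\log|q|\,d\mu\ge-c\log d.\tag{11}$$

*Step 3: Counting eigenvalues.* Consider the real spectral subspace of $S$ for $|\omega_j|\le\omega$. Impose on its vectors $w$ the $2m+1$ conditions $v^{\mathsf T}w=0$. Then $g=w^{\mathsf T}\Theta^{-1}U$ is continuously differentiable, vanishes at 0 and 1, and satisfies
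$$\|g'\|=|D^{\mathsf T}w|=|Sw|\le\omega|w|=\omega\|g\|.$$
The Dirichlet eigenvalues of $[0,1]$ are $(\pi j)^2$. By the min–max principle, $\#\{j:|\omega_j|\le\omega\}\le\omega/\pi+2m+1$. With $\beta_j=\sqrt{(1-\alpha_j^2)^+}$, it follows that
$$\sum_j\beta_j\le2m+1+\frac1\pi\int_0^{2d}\sqrt{1-\frac{\omega^2}{4d^2}}\,d\omega=2m+1+\frac d2.\tag{12}$$

*Step 4: Comparison.* Evaluate the Green functions of the complement of $[-1,1]$ at $i\sinh\tau$. With pole at $\infty$ the value is $\tau$. With pole at $1/\alpha_j$ it is $\operatorname{artanh}(\beta_j\tanh\tau)$, which is zero when that point lies on the interval. Thus
$$\log|1-i\alpha_j\sinh\tau|-\int\log|1-\alpha_jx|\,d\mu=\tau-\operatorname{artanh}(\beta_j\tanh\tau)\ge\tau(1-\beta_j).$$
Summing and using (10)–(12),
$$\frac{\Phi\sinh\tau}{2d}\ge\tau\Big(\frac d2-2m-1\Big)-c\log d.$$
Since $\tau=d^{-1/3}$, the lemma follows. $\square$

The next identity is a continuous-time form of a determinant calculation of Wei [20].

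**Lemma 5.** *$\mathbb Eh=m\kappa(\kappa+1)$.*

*Proof.* Let $a_t=\log\det\int_0^tU_uU_u^{\mathsf T}du$. By Brownian scaling, $\dot a_t$ has the law of $h/t$, so $\mathbb E(a_2-a_1)=\mathbb Eh\log2$. Also, $a_2$ has the law of $a_1+m\kappa(\kappa+1)\log2$. Clip both $a_1$ and $a_2$ to $[-n,n]$ and let $n\to\infty$. Since $a_2\ge a_1$, monotone convergence gives $\mathbb E(a_2-a_1)=m\kappa(\kappa+1)\log2$. $\square$

By (9) and Lemma 4, $h/\kappa^2\ge m-o_{\mathbb P}(1)$. This variable is nonnegative and its mean tends to $m$, so $h/\kappa^2\to m$ in probability. Lemma 4 now gives $\Lambda/\kappa^2\ge m^2-m-o_{\mathbb P}(1)$. Together with (9), this proves (ii). $\square$

## D Proof of Theorem 1(iii)

Here $m=1$. Let $s_j=\sigma_j+i\omega_j$ be the zeros of $\xi$, counted with multiplicity. They are symmetric under conjugation.

### D.1 Zeros of the Noise

**Lemma 6.** *If $a\to\infty$ and $b\ge a$, then*
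$$2\sum_{0<\sigma_j\le a,\ |\omega_j|\le b}\sigma_j=(1+o_{\mathbb P}(1))\,\frac{b\log a}\pi .$$

*Proof.* Fix a smooth compactly supported $\theta$, and put $\phi(s)=\sigma^+\theta(\sigma/a,\omega/b)$. Then
$$\sum_j\phi(s_j)=\frac1{2\pi}\int\log|\xi|\,\Delta\phi.$$
The measure $\Delta\phi$ has total mass zero. On the imaginary axis it equals $\theta(0,\omega/b)\,d\omega$. Elsewhere it has density $O(1/a)$, supported where $0<\sigma\le O(a)$ and $|\omega|\le O(b)$.

Replace $\log|\xi|$ by 0 on the axis and by $-\frac12\log a$ elsewhere. By Lemma 1(a), the expected absolute error is $O(b)$. Thus
$$2\sum_j\phi(s_j)=\frac{b\log a}{2\pi}\int\theta(0,v)\,dv+O_{\mathbb P}(b).$$
Approximate the indicator of $[-1,1]^2$ from above and below by such functions $\theta$. $\square$

### D.2 The Lower Bound

Put $\Omega=(2-\eta)\kappa$. Take the zeros with $0<\sigma_j\le\kappa/\ell$ and $|\omega_j|\le\Omega$, and set
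$$F(s)=1-\prod_j\frac{s+\bar s_j}{s-s_j},\qquad x=2\sum_j\sigma_j=(1+o_{\mathbb P}(1))\frac{\Omega\ell}\pi .$$
Choose fixed $b\in(0,1)$ and $\epsilon>0$ with $(1-\eta/2)\sinh b+4\epsilon\le b$. Let $\mathcal C$ be the curve at distance $\epsilon\kappa$ from the segment $[-i\Omega,i\Omega]$. Define the real kernel
$$P(t)=\frac1{2\pi i}\oint_{\mathcal C}e^{st}F(s)\,ds.$$
Its Laplace transform is $F$, and $P(0)=-x$.

Switch the noise off after time 1. For $t\ge1$, the output of this kernel is $\frac1{2\pi i}\oint e^{st}F\xi\,ds=0$, because $F\xi$ is entire. Hence $\hat X=F\xi$. On the imaginary axis $|1-F|=1$, so $2\operatorname{Re}F=|F|^2$. Equation (1) gives the exact identity
$$2J(X)-\|X\|^2=x .$$

It remains to replace $P$ by a polynomial. On $\mathcal C$ we have $|1-F|\le e^{2x/(\epsilon\kappa)}\le\kappa^c$ w.h.p., so $\|P\|_{C^2}\le\kappa^ce^{\epsilon\kappa}$. On the ellipse $t=\frac12(1+\cosh(b+i\theta))$,
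$$|P(t)|\le\kappa^c\exp\big(\tfrac12\Omega\sinh b+2\epsilon\kappa\big)\le\kappa^ce^{(b-2\epsilon)\kappa}.$$
The $j$th Chebyshev coefficient of $P$ on $[0,1]$ is at most $2e^{-bj}$ times this bound. Truncation at degree $\kappa-1$ therefore changes $P$ by at most $\kappa^ce^{-2\epsilon\kappa}$ in $C^2$. It changes $2J(X)-\|X\|^2$ by $o_{\mathbb P}(1)$. By (2),
$$\Lambda\ge(1-o_{\mathbb P}(1))\,\frac{2-\eta}\pi\,\kappa\ell.\tag{13}$$

### D.3 Fitted Filters Beyond Frequency $2\kappa$

From now on, $\Omega=2\kappa/(1-\eta)$.

**Lemma 7.** *W.h.p., every fitted signal with $\|X\|\le1$ satisfies $\sup_{|\omega|\ge\Omega}(|F(i\omega)|+|T(i\omega)|)\le\kappa^c$ and*
$$|e^{-s}T(s)|\le\kappa^ce^{-\sigma/2}\qquad\text{if }\sigma\ge0\text{ and }\max(\sigma,|\omega|)\ge\Omega .$$

*Proof.* Using the principal square root, define
$$\vartheta(w)=\log\Big|\frac{1+\sqrt{1+w^2}}w\Big|-\operatorname{Re}\sqrt{1+w^2}.$$
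This function is harmonic away from 0 and the slits $\pm i[1,\infty)$. It vanishes on the slits and is positive on the rest of the imaginary axis. It is even in $\operatorname{Re}w$, and for $\operatorname{Re}w>0$ its horizontal derivative is $-\operatorname{Re}(\sqrt{1+w^2}/w)\le0$. We need three further properties.

- We have $\vartheta\le0$ when $|\operatorname{Im}w|\ge1$, by monotonicity. When $\operatorname{Re}w\ge1$, we have $\vartheta\le\log(1+\sqrt2)-1<0$.
- The function $-\vartheta-\log|w|$ is subharmonic on $\mathbb C$. The first property gives the sub-mean inequality on the open slits, and the tips are removable by continuity.
- The function $\psi(s)=\kappa\vartheta(s/\Omega)+\frac{1-\eta}2|\sigma|$ tends to 0 at infinity. It is nonnegative, by the minimum principle in each half-plane.

Put $M=\max(e,\ \sup|T|e^{-\psi})$. The function $|T|e^{-\psi}$ extends continuously to 0, vanishes at infinity, and has a subharmonic logarithm in each half-plane. If $M>e$, its maximum is thus attained at some $i\omega_0$, and $|\omega_0|\le\kappa^4$ by (4).

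The function $f=\log|F|-\kappa\vartheta(s/\Omega)+\sigma/2$ extends subharmonically to $\mathbb C$. For $|\sigma|\le\log M$, equation (3) gives
$$|F|\xi_0\le1+Me^{\psi-\sigma^+}\le2Me^{\psi-\sigma^+},\qquad\text{so}\qquad f\le\log(2M)-\log\xi_0-\frac\eta2|\sigma| .$$
Average over a disc of radius $\rho=\min(\log M,\kappa)\ge1$ centered on the imaginary axis. Lemma 1(b) yields
$$f(i\omega)\le\log M+c\ell-\eta\rho/5\qquad(|\omega|\le\kappa^4).\tag{14}$$

On the axis, $|T|\le1+|F||\xi|$. If $M>e$, evaluating at $i\omega_0$ gives $M\le1+M\kappa^ce^{-\eta\rho/5}$. This forces $\rho\le c\ell$, so $M\le\kappa^c$ in all cases.

The bounds on $T$ follow because $\psi\le\sigma/2$ in the stated region. The bound on $F$ follows from (14) and (4). $\square$

### D.4 The Upper Bound

Take $K=\kappa\ell^{3/4}$ and any fitted signal with $\|X\|=1$. By Lemmas 2 and 7, w.h.p. and uniformly in $X$,
$$N^2\le1+2\eta,\qquad J(X)=J_K+O_{\mathbb P}(\sqrt K).\tag{15}$$

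Define the region
$$\mathcal D=\{0<\sigma<\Omega,\ |\omega|<\Omega\}\cup\{0<\sigma<\ell^2,\ |\omega|<K\}.$$
Let $\mathcal C$ be the part of its boundary in $\sigma>0$, oriented from $-iK$ to $iK$. By Lemma 1(c), $\int_{\partial\mathcal D}|\xi|^{-1}|ds|\le\kappa^c$ w.h.p. In particular, $\xi$ has no zero on $\partial\mathcal D$. Put
$$\phi(v)=\log^-|\xi(iv)|\,\mathbf 1_{\{|v|\le K\}}+\ell^2\,\mathbf 1_{\{||v|-K|\le\ell^2\}},$$
$$B(s)=\prod_{s_j\in\mathcal D}\frac{s-s_j}{s+\bar s_j}\cdot\exp\Big(-\frac1\pi\int\frac{\phi(v)}{s-iv}\,dv\Big).$$
The function $B$ is analytic and bounded by 1 in the right half-plane, with boundary modulus $e^{-\phi}$. At infinity, $B=1-x/s+O(|s|^{-2})$, where Lemmas 6 and 1(a) give
$$x=2\sum_{s_j\in\mathcal D}\sigma_j+\frac1\pi\int\phi=(1+o_{\mathbb P}(1))\frac{\Omega\ell}\pi+O_{\mathbb P}(K\log\ell)=(1+o_{\mathbb P}(1))\frac{\Omega\ell}\pi .$$
Cauchy's theorem on large half-discs gives
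$$\frac1{2\pi}\int|1-B|^2d\omega\le\frac1\pi\int\operatorname{Re}(1-B)\,d\omega=x.$$
Applied to $FB$ to the right of $\mathcal C$, it also gives
$$J_K=\frac1{2\pi}\int_{|\omega|>K}F(1-B)\,d\omega-\frac1{2\pi i}\int_{\mathcal C}FB\,ds .$$
The first term has modulus at most $N\sqrt x$. For the second, use (3) to write $FB=B\hat X/\xi+Be^{-s}T/\xi$.

The function $B\hat X/\xi$ is bounded and analytic in $\mathcal D$. Move its integral to $[-iK,iK]$, where $|B/\xi|\le1$. By Cauchy–Schwarz, it contributes at most $\sqrt K$.

For the other summand, $|Be^{-s}T|\le\kappa^ce^{-\ell^2/2}$ on $\mathcal C$. Where $\sigma\ge\ell^2$, this is Lemma 7. On the two remaining segments, at $\omega=\pm K$, it follows from Lemma 7 and $|B|\le e^{-\ell^2/2}$. The latter holds because the interval of radius $\ell^2$ about $\pm iK$ has harmonic measure at least $1/2$ from those segments. This summand therefore contributes $o(1)$.

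By (2) and (15), $\sqrt\Lambda\le\sqrt{(1+2\eta)x}+O_{\mathbb P}(\sqrt K)$. Since $K=o(\kappa\ell)$,
$$\Lambda\le(1+o_{\mathbb P}(1))\,\frac{1+2\eta}{1-\eta}\cdot\frac2\pi\,\kappa\ell .$$
As $\eta$ is arbitrary, this and (13) prove (iii). $\square$
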